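\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{geometry}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Heavy Bayes: near-optimal prediction for every design in quasi-polynomial time under Student, Cauchy and horseshoe priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Heavy-tailed laws model both sparse coefficients and outlying errors, but they make the likelihood non-convex and the posterior multimodal. We show that their optimal prediction risk can nevertheless be reached with no condition on the design. Suppose that the coefficients are independent draws from a known Student prior with $\nu\ge1$ degrees of freedom or from the horseshoe, with arbitrary known scales, and that the noise is Gaussian with known variance. For every design, every $n$ and $p$, and every $\delta\in(0,1)$, we construct an estimator whose prediction risk, averaged over the prior, is at most $1+\delta$ times the Bayes risk. It takes $\exp\{\mathrm{poly}(\delta^{-1}\log N)\}$ operations, where $N$ bounds the dimensions and the scale of the design. The guarantee is multiplicative, so it stays sharp in the sparse regime, and it covers priors that have no mean. Under Student or Cauchy noise, we approximate the posterior distributions of the fitted values to any fixed average accuracy, again in quasi-polynomial time for every design and every $p$. The proof shows that self-decomposability, a property of the latent variances in the usual data augmentation, can take the place of convexity.
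\end{abstract}

Keywords: sparse regression; heavy tails; Bayes risk; data augmentation; self-decomposability; computational--statistical gaps

\section{Introduction}
\label{sc_introduc}

In the high-dimensional linear model
$$
y = X\beta+\epsilon,\qquad X\in\R^{n\times p},
$$
heavy-tailed distributions play two roles. As laws for $\epsilon$, they describe outliers. As priors for $\beta$, they describe vectors with a few large entries among many negligible ones, the standard examples being the scaled Student prior \citep{dt12} and the horseshoe \citep{cps10}. In both roles they are written as Gaussian scale mixtures, which gives simple EM and Gibbs iterations. In both roles they give up the convexity that makes the Lasso \citep{tib96} tractable.

Mai \cite{mai25} recently proposed the Heavy Lasso, which combines the Student likelihood with an $\ell_1$ penalty and is computed by data augmentation. In some of the reported simulations it improves considerably on the Huber Lasso. The accompanying theory follows \cite{loh2017}. It gives a rate with an unspecified constant, assumes a restricted eigenvalue condition, and concerns a minimizer that the algorithm is not shown to find. Convex methods already attain the same rate. The purpose of a heavy-tailed model is to attain the \emph{best possible risk}, and so the underlying question is whether that risk can be reached by an efficient algorithm, and for which designs.

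Outside the log-concave case, where the posterior can always be sampled \citep{lv07}, the known answers need special designs. For i.i.d.\ designs with $p\asymp n$, the Bayes risk has an asymptotic formula, and approximate message passing attains it outside a hard phase \citep{barbier19}; see \cite{lfsw24} for rotationally invariant designs and \cite{lap26} for non-convex M-estimators. Convex penalties fall strictly short unless a smoothed version of the prior is log-concave \citep{cm22,tyr26}. Guarantees for posterior computation assume a mean-field structure \citep{ms22}, a random design with $n/p$ large \citep{mw24}, or a restricted isometry property \citep{kstz25}. For exactly sparse coefficients there is evidence of a gap between efficient and optimal procedures even for Gaussian designs \citep{barbier19,fp22}, and there are conditional lower bounds for worst-case designs \citep{zwj14}. The closest result for arbitrary designs is due to Chandrasekaran, Meka and Stavropoulos \cite{cms25}. For a uniformly random support, they obtain in polynomial time a prediction error that is optimal up to polynomial factors.

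In this work, we reach the optimal risk up to a factor $1+\delta$, in quasi-polynomial time, for every design. The result, Theorem \ref{thm_01}, assumes Gaussian noise and a known prior from a class that contains the Student laws with $\nu\geq1$ and the horseshoe. The columns of $X$ may be arbitrarily correlated, $p$ may be far larger than $n$, and the global scale of the prior may be small enough that the Bayes risk is a vanishing fraction of both $n$ and $p$. In that regime an additive error of $\delta$ per coordinate would say nothing, which is why the multiplicative form matters. To our knowledge, no subexponential algorithm with such a guarantee has been published. Theorem \ref{thm_02} treats Student and Cauchy noise, with an additive guarantee that does not deteriorate with $p$. Both theorems average over the prior and the noise. They are statements about complexity, and the algorithm is not meant for practical use.

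Several classical tools enter the proof. Posterior means can be expressed through the marginal density of the data \citep{efron11,rs11,torres26}, and we use the version that follows from the integral equation for infinitely divisible densities \citep{svh04}. Self-decomposability is known to order location experiments by their scale \citep{lehmann88}. Monotone problems can be solved by no-regret methods \citep{nem04}, and we use projected gradient steps \citep{zink03} and exponentiated gradient steps \citep{kw97}, the latter with a second-order correction in the style of \cite{cms07}. The argument combines these with a monotonicity inequality along coordinate lines (Lemma \ref{lm_line}) and with a choice of $\ell_1$ weights under which the posterior mean is, up to logarithms, no larger than the Bayes risk (Lemmas \ref{lm_weights} and \ref{lm_target}).

Section \ref{sc_model_method} gives the model, the main idea and the results. Section \ref{sc_algorithm} describes the algorithm, and Section \ref{sc_conclusion} concludes. All proofs are in Appendix \ref{sc_proof}.

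\section{Problem and Method}
\label{sc_model_method}

\subsection{Model and Method}

We observe
\begin{equation}
\label{eq_model}
y=X\beta+\epsilon,\qquad \beta_j=\sqrt{V_j}\,\zeta_j ,
\end{equation}
where $X\neq0$ is a fixed matrix with columns $X_1,\dots,X_p$ and $\zeta_j\sim\mathcal N(0,1)$. All the variables $V_j,\zeta_j,\epsilon_i$ are independent. The Bayes prediction risk is
$$
\Risk=\inf_{\widehat u}\ \E\|\widehat u(y)-X\beta\|_2^2 ,
$$
where the infimum is over all estimators, with no limit on computation. Known scale factors of the prior and of the noise are absorbed into $X$, so they need no separate notation. We put
$$
N=n+p+\|X\|_{\max}+\|X\|_{\max}^{-1},\qquad \|X\|_{\max}=\max_{i,j}|X_{ij}| .
$$

A positive random variable $V$ is \emph{self-decomposable} if, for every $c\in(0,1)$, it has the law of $cV+V''$ for some $V''\geq0$ independent of $V$. If $V_j$ has this property, then $\beta_j$ has the law of $c\beta_j+\beta_j''$ for every $c\in(0,1)$, with $\beta_j''$ independent of $\beta_j$. By \cite[Corollary 15.11]{sato99}, it follows that
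\begin{equation}
\label{eq_levy}
\E e^{\mathrm i\theta\beta_j}=\exp\Big\{-\frac{b_j\theta^2}{2}-2\int_0^\infty(1-\cos\theta u)\frac{k_j(u)}{u}\,du\Big\},
\end{equation}
where $b_j\geq0$ and the function $k_j\geq0$ is \emph{non-increasing}. Our method uses \eqref{eq_levy} to solve an equation satisfied by the posterior mean.

\subsection{Intuition on the role of self-decomposability}

Suppose that the noise is standard Gaussian, and ignore integrability for the moment. Let $q$ be the density of $y$, and put $g^*=-\nabla\log q$, $S_j=X_j^\top g^*$ and $m^*=\E[\beta\mid y]$. Two relations hold.
\begin{itemize}
\item Tweedie's formula gives $g^*=y-Xm^*$.
\item The representation \eqref{eq_levy} gives
$$
m_j^*(y)=b_jS_j(y)+\int_0^\infty k_j(u)\,\frac{q(y-uX_j)-q(y+uX_j)}{q(y)}\,du .
$$
\end{itemize}
The density ratios are exponentials of line integrals of $S_j$. Hence $m^*_j=\cM_j[S_j]$ for a known operator $\cM_j$, which acts on functions of $y$ and does not involve $q$.

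A non-increasing $k_j$ is a mixture of indicators of intervals $[0,a]$. For one such indicator and $b_j=0$, a change of variables gives, for bounded $G$,
$$
\E\big[(G-S_j)(\cM_j[G]-m_j^*)\big]=\sum_{\pm}\E\big[e^{F_\pm}-1-F_\pm\big]\geq0,\qquad
F_\pm=\int_0^{\pm a}(G-S_j)(y+uX_j)\,du .
$$
On average over $y$, the inverse of $\cM_j$ therefore behaves like the derivative of a convex penalty, however many modes the posterior has. We can then run a first-order method as for the Lasso. Each iteration evaluates the previous iterate at polynomially many shifted responses $y+uX_j$, so the number of iterations must be small. Data augmentation provides a weighted $\ell_1$ geometry in which polylogarithmically many suffice.

\subsection{Theoretical guarantee}

\begin{assume}
\label{assum_main}
Assume:
\\
(A1): each $V_j$ is self-decomposable,
\\
(A2): $\P(V_j>t)\asymp t^{-\nu_j/2}$ for $t\geq1$, with $\nu_j\geq1$,
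\\
(A3): the laws of the $V_j$ are known and belong to a fixed finite family.
\end{assume}

The assumption involves neither $X$, $n$ nor $p$. It holds for the Student prior with $\nu\ge1$, where $V_j=\nu/\chi^2_\nu$, and so for the Cauchy prior. It holds with $\nu_j=1$ for the horseshoe, where $V_j$ is a ratio of two independent $\mathrm{Gamma}(1/2)$ variables. In these cases $V_j$ is a generalized gamma convolution and hence self-decomposable \citep{bondesson92}.

We count operations in real arithmetic. As elementary operations we allow drawing Gaussian variables and copies of $V_j$, evaluating elementary functions, $k_j$ and $\int_0^a uk_j(u)du$, and solving a convex quadratic program of size $O(n+p)$.

\begin{theorem}
\label{thm_01}
Let Assumption \ref{assum_main} hold and let $\epsilon\sim\mathcal N(0,I_n)$. There is a constant $C$, depending only on the family in (A3), with the following property. For all $n,p$, every $X\ne0$ and every $\delta\in(0,1)$, Algorithm \ref{m_algorithm} uses at most $\exp\{(\delta^{-1}\log N)^C\}$ operations and returns $\widehat\beta$ with
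$$
\E\|X(\widehat\beta-\beta)\|_2^2\leq(1+\delta)\,\Risk .
$$
\end{theorem}

Equivalently, $X\widehat\beta$ has mean squared distance at most $\delta\Risk$ from the posterior mean of $X\beta$. To see the sparse regime, take columns of norm $\sqrt n$ and a horseshoe prior with global scale $s/(p\sqrt n)$, where $1\le s\le p$. The number of coefficients above the noise level $n^{-1/2}$ is then of order $s$. The theorem gives the optimal constant for every such $s$, with no restricted eigenvalue condition and with a bound on the running time that does not depend on $s$.

\begin{theorem}
\label{thm_02}
Let Assumption \ref{assum_main} hold and let $\epsilon_i\sim t_{\nu_0}$ with known $\nu_0\geq1$. Fix $\delta>0$. For all $n,p$ and every $X\neq0$, the following can be computed in $\exp\{C'(\log N)^{C}\}$ operations.
\begin{enumerate}
\item[(a)] For a fixed function $\varphi$ with $\E|\varphi(\epsilon_1)|<\infty$, numbers $\widehat\varphi_i$ such that
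$$
\frac1n\sum_{i=1}^n\E\big|\widehat\varphi_i-\E[\varphi(\epsilon_i)\mid y]\big|\leq\delta .
$$
\item[(b)] If $\nu_0>2$, an estimator with $\E\|X(\widehat\beta-\beta)\|_2^2\leq\Risk+\delta n$.
\end{enumerate}
Here $C$ depends only on $\nu_0$ and the family in (A3), and $C'$ depends also on $\delta$ and $\varphi$.
\end{theorem}

Since $(X\beta)_i=y_i-\epsilon_i$, part (a) with an indicator $\varphi$ gives posterior probabilities for the fitted values. It applies, for instance, to Cauchy noise combined with a horseshoe prior. The error in Theorem \ref{thm_02} is additive. Part (b) gives the optimal constant when $\Risk$ is of order $n$, however large $p$ is, but not when $\Risk=o(n)$.

\section{A data augmentation exponentiated-gradient algorithm}
\label{sc_algorithm}

The algorithm has a data augmentation step, which is done once, and a sequence of coordinate updates. Its tuning parameters are listed in Section \ref{sc_tuning}.

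\subsection{Data augmentation}

We first replace $y$ by $\widetilde y=y+\sqrt\eta\,X\zeta'$, with a fresh $\zeta'\sim\mathcal N(0,I_p)$. Then $\widetilde y$ follows model \eqref{eq_model} with latent variances $V_j+\eta$, which are again self-decomposable. We call this the \emph{smoothed model}. In \eqref{eq_levy}, only $b_j$ changes, to $b_j+\eta$.

Next, consider the leave-one-out leverage in the augmented Gaussian model,
$$
H_j=X_j^\top\Big(I_n+\sum_{l\neq j}(V_l+\eta)X_lX_l^\top\Big)^{-1}X_j .
$$
Let $\bar H_j$ be an empirical median of $Q$ simulated copies of $H_j$, and put
$$
\lambda_j=\min\big\{K,\ Q^{-1}+(KM^3\bar H_j)^{1/2}\big\},\qquad
\cC=\big\{g\in\R^n:\ \|g\|_\infty\leq Q,\ |X_j^\top g|\leq\lambda_j\ \text{for all }j\big\}.
$$
The Euclidean projection $\Pi_\cC(r)$ is the residual of a weighted Lasso with response $r$ and design $[X\ I_n]$.

\subsection{Coordinate updates along lines}

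Fix $j$ and write $k=k_j$. We cut off small and large jumps and pass to a grid of mesh $\Delta$:
$$
k^\circ(u)=\big(\min\{k(u),k(u_0)\}-k(U)\big)_+,\qquad
\kappa_i=\Delta k^\circ(i\Delta),\qquad
b^\circ=b_j+\eta+2\int_0^{u_0}u\,(k(u)-k(u_0))\,du .
$$
With $J=U/\Delta$, we have $\kappa_0\geq\kappa_1\geq\dots\geq\kappa_J=0$.

Let $\Omega=\{y:\|y\|_2\leq Y\}$. For a function $G:\R^n\to[-K,K]$, a starting point $a\in\R^n$ and a sign $\pm$, define
$$
a_i=a\pm i\Delta X_j,\qquad
A_i^\pm(a)=\pm\Delta\sum_{l=0}^{i-1}G(a_l),\qquad
\tau^\pm(a)=\inf\{i\geq0:\ a_i\notin\Omega\ \text{or}\ A_i^\pm(a)>L\}.
$$
The estimate of the ratio $q(y\mp i\Delta X_j)/q(y)$ based on $G$ is
$$
\rho_i^\pm(y)=e^{A_i^\pm(a)}\,\one\{i<\tau^\pm(a)\},\qquad\text{where } a=y\mp i\Delta X_j .
$$
Stopping at $\tau^\pm$ keeps it below $e^L$. From now on, $\cM_j$ denotes the operator
$$
\cM_j[G]=b^\circ G+\sum_{i=0}^{J-1}\kappa_i(\rho_i^+-\rho_i^-).
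$$
Given a function $m:\R^n\to\R$, we invert $\cM_j$ approximately by
\begin{equation}
\label{eq_inner}
G^{(1)}=0,\qquad
G^{(r+1)}=\Pi_{[-\lambda_j,\lambda_j]}\Big(G^{(r)}+\frac{m-\cM_j[G^{(r)}]}{\sqrt{T_0}}\Big),\qquad
B_j[m]=\frac1{T_0}\sum_{r=1}^{T_0}G^{(r)},
\end{equation}
where the projection is pointwise. The value $B_j[m](y)$ depends only on the numbers $m(y+i\Delta X_j)$ with $|i|\leq JT_0$. It is computed from them in $\mathrm{poly}(J,T_0)$ operations by tabulating the $G^{(r)}$ on this grid.

\begin{algorithm}[H]
\caption{Data augmentation exponentiated-gradient algorithm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Data $X$, $y$, accuracy $\delta$
\STATE Compute $\widetilde y$ and $\lambda_1,\dots,\lambda_p$
\STATE Define the following \emph{functions on $\R^n$}, starting from $w^{(1)}_{j,+}=w^{(1)}_{j,-}=1/W$
\FOR{$t=1$ to $T$}
\STATE Coefficients: $m_j^{(t)}=(w^{(t)}_{j,+}-w^{(t)}_{j,-})/\lambda_j$ for all $j$
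\STATE Projected residual: $g^{(t)}(v)=\Pi_\cC\big(v-Xm^{(t)}(v)\big)$
\FOR{$j=1$ to $p$}
\STATE Gradient: $D_j^{(t)}=\big(B_j[m_j^{(t)}]-X_j^\top g^{(t)}\big)/\lambda_j$
\STATE Update: $w^{(t+1)}_{j,\pm}=\min\big\{W,\ w^{(t)}_{j,\pm}\exp\big(\mp D_j^{(t)}/\sqrt T-4/T\big)\big\}$
\ENDFOR
\ENDFOR
\STATE Evaluate $\bar g=T^{-1}\sum_{t=1}^Tg^{(t)}$ at $\widetilde y$ by recursion
\STATE \textbf{Output:} A least squares solution $\widehat\beta$ of $X\beta=y-\bar g(\widetilde y)$
\end{algorithmic}
\label{m_algorithm}
\end{algorithm}

\subsection{Tuning the parameters}
\label{sc_tuning}

Let $C_0$ be a large constant depending on the family in (A3), and let $\bar\nu\geq\max_j\nu_j$ be an integer. We take
\begin{gather*}
\eta=(\delta/C_0)^{C_0},\qquad K=C_0/\eta,\qquad Q=\lceil KN^4/\delta\rceil,\\
u_0=Q^{-8},\qquad Y=Q^{23},\qquad U=Q^{28},\qquad e^L=Q^{30(\bar\nu+2)},\qquad \Delta=Q^{-51}e^{-L},\\
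W=Q^{18}e^L,\qquad T_0=W^4Q^{10},\qquad M=\lceil21\log W\rceil,\qquad T=\lceil K^4M^5/\delta\rceil^2 .
\end{gather*}
The exponents are not optimized. What matters is that $K$, $M$ and $T$ are polynomial in $\delta^{-1}\log N$, while $J$ and $T_0$ are polynomial in $N/\delta$. One evaluation of $w^{(t+1)}$ takes $\mathrm{poly}(N/\delta)$ operations and evaluations of $w^{(t)}$. The total cost is therefore $\mathrm{poly}(N/\delta)^{T}$, which is the bound in Theorem \ref{thm_01}.

\section{Conclusion}
\label{sc_conclusion}

Under Gaussian noise and known Student, Cauchy or horseshoe priors, no design can keep quasi-polynomial algorithms away from the Bayes prediction risk by a fixed factor larger than one. The two conditions on the prior have separate uses. Self-decomposability gives a monotone equation for the posterior mean. Tails no heavier than Cauchy keep the weighted $\ell_1$ norm of its solution within logarithmic factors of the risk.

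We have not obtained polynomial running time. We have not covered $\nu<1$, where a few very large coefficients dominate the $\ell_1$ norm, and our guarantee under heavy-tailed noise is additive. These three questions remain open here, as does sampling from the joint posterior for an arbitrary design.

\appendix
\section{Proofs}
\label{sc_proof}

The constants $c,C>0$ depend only on the laws involved, and not on $C_0$. We take $C_0$ large enough that $n$, $p$, $\|X_j\|_2$, $K$ and $C$ are all at most $Q$.

In the proof of Theorem \ref{thm_01} and in Lemmas \ref{lm_prior}--\ref{lm_line}, the symbols $y,\beta,V_j$ refer to the smoothed model. We write $\widetilde\Risk$ for its Bayes risk, $f_j$ for the density of $\beta_j$ and $q$ for the density of $y$. Let
$$
g^*=\E[\epsilon\mid y]=-\nabla\log q,\qquad S_j=X_j^\top g^*,\qquad
r_{j,u}(y)=\frac{q(y+uX_j)}{q(y)}=\E\Big[\frac{f_j(\beta_j+u)}{f_j(\beta_j)}\,\Big|\,y\Big].
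$$
The posterior mean of $\beta_j$ may not exist. In its place we use
\begin{equation}
\label{eq_target}
m_j^*=b^\circ S_j+\sum_{i=0}^{J-1}\kappa_i\,(r_{j,-i\Delta}-r_{j,i\Delta}).
\end{equation}
By Hoeffding's inequality, with probability at least $1-2pe^{-Q/8}$ the simulated medians satisfy
\begin{equation}
\label{eq_median}
\P(H_j\geq\bar H_j)\geq1/4\quad\text{and}\quad \P(H_j\leq\bar H_j)\geq1/4\qquad\text{for all } j .
\end{equation}
We condition on such medians. Since $\|\bar g\|_\infty\leq Q$, the complementary event contributes at most $Q^{-2}$ to the risk.

\begin{proof}[\bf Proof of Theorem \ref{thm_01}]
The cost was bounded in Section \ref{sc_tuning}. We bound the risk in three steps.

\noindent Step 1: Regret of the outer loop.
\\
Put $\gamma=T^{-1/2}\le1/4$ and $d(a,w)=a\log(a/w)-a+w\ge0$. Let $a_\pm=(\pm\lambda_jm_j^*)_+$. By Lemma \ref{lm_target}, $a_\pm\leq W$, so truncating $w$ at $W$ does not increase $d(a_\pm,w)$. We have $|D_j^{(t)}|\leq2$, and $e^{-x-x^2}\leq1-x$ for $|x|\leq1/2$. Hence
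$$
d(a_\pm,w^{(t+1)}_{j,\pm})-d(a_\pm,w^{(t)}_{j,\pm})\leq\pm\gamma D_j^{(t)}(a_\pm-w^{(t)}_{j,\pm})+4\gamma^2a_\pm .
$$
Sum over the signs, $t$ and $j$, and use $d(a_\pm,1/W)\leq2a_\pm\log W+1/W$. Writing $B^{(t)}_j=B_j[m_j^{(t)}]$, we get at every $y$
\begin{equation}
\label{eq_regret}
\frac1T\sum_{t=1}^T\big\langle B^{(t)}-X^\top g^{(t)},\,m^{(t)}-m^*\big\rangle
\leq\frac1{\sqrt T}\Big\{\frac{2p}{W}+(2\log W+4)\sum_j\lambda_j|m_j^*|\Big\}.
\end{equation}

\noindent Step 2: Optimality of the projection.
\\
Let $e=y-g^*-Xm^*$. If $g^*\in\cC$, then $\langle y-Xm^{(t)}-g^{(t)},\,g^*-g^{(t)}\rangle\leq0$. This gives
$$
\|g^*-g^{(t)}\|_2^2\leq\big\langle S-X^\top g^{(t)},\,m^{(t)}-m^*\big\rangle+2Q\sqrt n\,\|e\|_2 .
$$
We integrate over $\{y\in\Omega,\ g^*\in\cC\}$. By Lemma \ref{lm_target}, the last term contributes at most $CQ^{-2}$. By Lemmas \ref{lm_prior} and \ref{lm_weights}, $\P(y\notin\Omega)\leq CQ^{-20}$ and $\P(g^*\notin\cC)\leq W^{-2}$. Also $\E\|g^*-g^{(t)}\|_2^4\leq CQ^6$, and the inner product is always at most $4pKWQ$ in absolute value. Therefore, with $\one_\Omega=\one\{y\in\Omega\}$,
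\begin{equation}
\label{eq_proj}
\E\|g^*-g^{(t)}\|_2^2\leq\E\big[\one_\Omega\big\langle S-X^\top g^{(t)},\,m^{(t)}-m^*\big\rangle\big]+CQ^{-2}.
\end{equation}

\noindent Step 3: Monotonicity and conclusion.
\\
Since $|m_j^{(t)}|\leq WQ$, Lemma \ref{lm_line} allows us to replace $S$ by $B^{(t)}$ in \eqref{eq_proj}, at a further cost of $CpQ^{-3}$. Average over $t$, and apply \eqref{eq_regret} and Lemma \ref{lm_target}:
$$
\E\|\bar g-g^*\|_2^2\leq\frac{CK^3M^5}{\sqrt T}\,\widetilde\Risk+CQ^{-2}\leq\frac\delta4\,\widetilde\Risk .
$$
The last inequality uses $\widetilde\Risk\geq cN^{-2}$, from Lemma \ref{lm_weights}.

In the original model, the vector fitted in the last line of Algorithm \ref{m_algorithm} differs from the true mean vector by $\epsilon-\bar g$. Projecting onto the range of $X$ does not increase this error. Thus the risk is at most
$$
\E\|\epsilon-\bar g\|_2^2=\widetilde\Risk+\E\|\bar g-g^*\|_2^2\leq\frac{1+\delta/4}{1-\delta/4}\,\Risk\leq(1+\delta)\Risk,
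$$
where we used Lemma \ref{lm_smooth}.
\end{proof}

\begin{lemma}
\label{lm_prior}
Let $f=f_j$, $k=k_j$ and $\nu=\nu_j$. Then
\begin{enumerate}
\item[(i)] $|f'|\leq Kf$, $|f''|\leq K^2f$ and $f(t+u)\geq f(t)/\{K(1+|u|)^{\nu+1}\}$. The same bounds hold for $t\mapsto q(y+tX_j)$.
\item[(ii)] $\int_0^1uk(u)du\leq C$, $k(u)\leq Cu^{-2}$ for $u\leq1$, and $k(u)\leq Cu^{-\nu}$ for $u\geq1$. Moreover, $\sum_i\kappa_i\leq CQ^{16}$ and $\P(y\notin\Omega)\leq CQ^{-20}$.
\item[(iii)] $tf(t)=-(b_j+\eta)f'(t)+\int_0^\infty k(u)\{f(t-u)-f(t+u)\}\,du$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_prior}]
(i) The density $f(t)=\E[(2\pi V_j)^{-1/2}e^{-t^2/(2V_j)}]$ is even, decreasing in $|t|$ and at most $\eta^{-1/2}$. By (A2), for $t\geq1$ we have $\P(|\beta_j|>t)\leq Ct^{-\nu}$ and $\P(t^2<V_j\leq Ct^2)\geq ct^{-\nu}$. It follows that
$$
c(1+|t|)^{-\nu-1}\leq f(t)\leq C\eta^{-1/2}(1+|t|)^{-\nu-1}.
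$$
Differentiating under the expectation gives $|f^{(r)}(t)|\leq C\eta^{-r/2}f(t/2)$ for $r=1,2$. The bounds for $f$ follow. They pass to $q$ because $q(y+tX_j)=\int f(v+t)\,q_{-j}(y-vX_j)\,dv$, where $q_{-j}$ is the density of $y-\beta_jX_j$.

(ii) The first two bounds hold because $k(|u|)/|u|$ is a L\'evy density and $k$ is monotone. Consider the symmetric L\'evy process whose law at time one is that of $\beta_j$. By L\'evy's maximal inequality, the probability that it has a jump of absolute size above $u$ before time one is at most $2\P(|\beta_j|>u/2)$. Hence $\int_u^\infty k(v)v^{-1}dv\leq Cu^{-\nu}$ for $u\ge1/2$, and monotonicity gives the third bound. Consequently $\sum_i\kappa_i\leq2k(u_0)+C\log U\leq CQ^{16}$. Finally,
$$
\P(y\notin\Omega)\leq\P(\|\epsilon\|_2>Y/2)+\sum_j\P\big(|\beta_j|>Y/(2Q^2)\big)\leq CQ^3/Y .
$$

(iii) If $k$ has bounded support, differentiate \eqref{eq_levy} in $\theta$ and invert the Fourier transform. In general, apply this to $(k-k(a))_+$ and let $a\to\infty$. The laws converge weakly and share the Gaussian factor $\mathcal N(0,\eta)$. So the densities converge in $L^1$, and they and their derivatives converge pointwise and boundedly. This suffices to pass to the limit.
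\end{proof}

\begin{lemma}
\label{lm_weights}
Let $\alpha_j=\min(\nu_j,2)$. Then $\P(g^*\notin\cC)\leq W^{-2}$, $\widetilde\Risk\geq cN^{-2}$, and
$$
\sum_j\min(1,\lambda_j)^{\alpha_j}\leq CKM^3\,\widetilde\Risk .
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_weights}]
Step 1: Lower bound on the risk.
\\
Let $\Sigma=I_n+\sum_jV_jX_jX_j^\top$. Given $y$ and all the $V_j$, the noise is Gaussian with mean $\Sigma^{-1}y$ and covariance $I_n-\Sigma^{-1}$. The Sherman--Morrison formula gives $X_j^\top\Sigma^{-1}X_j=H_j/(1+V_jH_j)$, so
\begin{equation}
\label{eq_oracle}
\widetilde\Risk\geq\E\operatorname{tr}(I_n-\Sigma^{-1})=\sum_j\E\frac{V_jH_j}{1+V_jH_j}.
\end{equation}
The largest eigenvalue of $\Sigma$ is at least $1+\max_jV_j\|X_j\|_2^2$, which gives $\widetilde\Risk\geq cN^{-2}$. The variables $H_j$ and $V_j$ are independent, and by (A2), $\E\min(1,V_jh)\geq c\max(h,h^{\nu_j/2})$ for $h\leq1$. With \eqref{eq_median}, this gives
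$$
\widetilde\Risk\geq\frac18\sum_j\E\min(1,V_j\bar H_j)\geq c\sum_j\min(1,\bar H_j)^{\alpha_j/2}.
$$
The last claim follows, since $\min(1,\lambda_j)^{\alpha_j}\leq2/Q+2KM^3\min(1,\bar H_j)^{\alpha_j/2}$ and $p/Q\leq\widetilde\Risk$.

\noindent Step 2: Upper tail of the leverage.
\\
Let $K'=KM^2/8$, and let $V^{(1)},\dots,V^{(M)}$ be independent copies of $(V_l)_{l\le p}$. For $t\geq\eta$, condition (A2) and $\nu_l\geq1$ give
$$
\P\Big(\max_{r\leq M}V_l^{(r)}>K't\Big)\leq CM(K't)^{-\nu_l/2}\leq c(\eta/t)^{\nu_l/2}\leq\P(V_l>t).
$$
For $t<\eta$ we have $\P(V_l>t)=1$. We can therefore couple the variables, independently over $l$, so that $K'V_l\geq V_l^{(r)}$ for all $l$ and $r$. Matrix inversion reverses the semidefinite order, so $H_j\leq K'\min_rH_j^{(r)}$, where $H_j^{(r)}$ is computed from $V^{(r)}$. By \eqref{eq_median},
$$
\P(H_j>K'\bar H_j)\leq(3/4)^M .
$$

\noindent Step 3: Upper tail of the score.
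\\
We have $S_j=\E[\xi_j\mid y]$ with $\xi_j=X_j^\top\Sigma^{-1}y$. Given the latent variances, $\xi_j$ is centered Gaussian with variance at most $H_j\leq Q^2$. If $\lambda_j=K$, then $|S_j|\leq\lambda_j$ by Lemma \ref{lm_prior}. Otherwise $\lambda_j^2/4\geq2MK'\bar H_j$, and $\P(|\xi_j|>\lambda_j/2)\leq3(3/4)^M$. By the Markov, Jensen and Cauchy--Schwarz inequalities,
$$
\P(|S_j|>\lambda_j)\leq\frac2{\lambda_j}\E\big(|\xi_j|-\lambda_j/2\big)_+\leq4Q^2(3/4)^{M/2}\leq4Q^2W^{-3}.
$$
Each $g_i^*=\E[\epsilon_i\mid y]$ is sub-Gaussian, so $\P(\|g^*\|_\infty>Q)\leq2ne^{-Q^2/2}$. A union bound completes the proof.
\end{proof}

\begin{lemma}
\label{lm_target}
The functions \eqref{eq_target} satisfy $K|m_j^*|\leq W$, and
$$
\E\big[\one_\Omega\|y-g^*-Xm^*\|_2\big]\leq CQ^{-4},\qquad
\sum_j\lambda_j\E|m_j^*|\leq CK^3M^4\,\widetilde\Risk .
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_target}]
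By Lemma \ref{lm_prior}, the ratios in \eqref{eq_target} are at most $e^L$. Thus $|m_j^*|\leq CQ^{16}e^L$, which gives the first claim.

\noindent Step 1: Approximate Tweedie formula.
\\
Write $f=f_j$ and define $\chi_j$ by
$$
\chi_j(t)f(t)=-b^\circ f'(t)+\sum_i\kappa_i\{f(t-i\Delta)-f(t+i\Delta)\}.
$$
Then $m_j^*=\E[\chi_j(\beta_j)\mid y]$. We have $k=k^\circ+\min\{k,k(U)\}+(k-k(u_0))_+$. By Lemma \ref{lm_prior}(iii), $(t-\chi_j(t))f(t)=e_1(t)+e_2(t)+e_3(t)$, where
\begin{align*}
e_1(t)&=\int_0^\infty\min\{k(u),k(U)\}\{f(t-u)-f(t+u)\}\,du,\\
e_2(t)&=\int_0^{u_0}(k(u)-k(u_0))\{f(t-u)-f(t+u)+2uf'(t)\}\,du,
\end{align*}
and $e_3$ is the error of the Riemann sum for $k^\circ$. Using $\|f'\|_{L^1}\leq K$, $\|f''\|_{L^1}\leq K^2$ and the monotonicity of $k^\circ$,
$$
\|e_1\|_{L^\infty}\leq k(U),\qquad \|e_2\|_{L^1}\leq CK^2u_0,\qquad \|e_3\|_{L^1}\leq2\Delta k(u_0)(1+KU).
$$
Given all the other variables, $y\in\Omega$ confines $\beta_j$ to an interval of length at most $2Y/\|X_j\|_2$. Therefore
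$$
\|X_j\|_2\,\E\big[\one_\Omega|\beta_j-\chi_j(\beta_j)|\big]\leq2Yk(U)+Q\big(\|e_2\|_{L^1}+\|e_3\|_{L^1}\big)\leq CQ^{-5}.
$$
On $\Omega$, the vector $y-g^*-Xm^*$ is the conditional expectation of $\sum_j(\beta_j-\chi_j(\beta_j))X_j$ given $y$. The second claim follows by summing over $j$.

\noindent Step 2: Weighted $\ell_1$ norm.
\\
By Lemma \ref{lm_weights}, $\E|S_j|\leq\lambda_j+KW^{-2}\leq2\lambda_j$. Hence
$$
\E|r_{j,u}-1|=\|q(\cdot+uX_j)-q\|_{L^1}\leq2\min(1,|u|\lambda_j).
$$
Compare the sum in \eqref{eq_target} with an integral. For $u\geq1$, use $k(u)\leq Cu^{-\alpha_j}$ and $\min(1,u\lambda_j)\leq(u\lambda_j)^{\alpha_j-1}$. This gives
$$
\lambda_j\E|m_j^*|\leq C\lambda_j^2+C\lambda_j\int_0^Uk(u)\min(1,u\lambda_j)\,du
\leq C\lambda_j^2+C\lambda_j^{\alpha_j}\log U
\leq CK^2M\min(1,\lambda_j)^{\alpha_j}.
$$
Lemma \ref{lm_weights} now gives the third claim.
\end{proof}

\begin{lemma}
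\label{lm_line}
For every measurable $G:\R^n\to[-K,K]$,
\begin{equation}
\label{eq_monotone}
\E\big[\one_\Omega(G-S_j)(\cM_j[G]-m_j^*)\big]\geq-CQ^{-3}.
\end{equation}
Consequently, for every measurable $m$ with $|m|\leq WQ$,
$$
\E\big[\one_\Omega(B_j[m]-S_j)(m-m_j^*)\big]\geq-CQ^{-3}.
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_line}]
Write $S=S_j$. We treat the terms with sign $+$. The others follow on replacing $(X_j,S,G)$ by $(-X_j,-S,-G)$.

\noindent Step 1: A single jump length.
\\
Let $\rho_i^*(y)=r_{j,-i\Delta}(y)\,\one\{y\in\Omega,\ y-i\Delta X_j\in\Omega\}$. We claim that, for $1\le l\leq J$,
\begin{equation}
\label{eq_onejump}
\Delta\sum_{i<l}\E\big[(G-S)(\rho_i^+-\rho_i^*)\big]\geq-Ce^LK^2U\Delta .
\end{equation}
For $a\in\Omega$, put $l_1=\min(l,\tau^+(a))$ and $l_2=\min(l,\inf\{i:a_i\notin\Omega\})$, so that $l_1\leq l_2$. Put $v_i=q(a_i)e^{A_i^+(a)}$, so that $v_0=q(a)$. Substitute $y=a_i$ in the $i$th expectation. Since $\Omega$ is convex, the left side of \eqref{eq_onejump} equals
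$$
\int_\Omega\Big\{\sum_{i<l_1}v_i\,\Delta\,(G-S)(a_i)-v_0\sum_{i<l_2}\Delta\,(G-S)(a_i)\Big\}\,da .
$$
By Lemma \ref{lm_prior}(i),
$$
\log(v_{i+1}/v_i)=\Delta\,(G-S)(a_i)+O(K^2\Delta^2),\qquad
v_{i+1}-v_i=v_i\,\Delta\,(G-S)(a_i)+O(K^2\Delta^2v_i).
$$
Both sums therefore telescope. For $i<l_1$ we have $v_i\leq e^Lq(a_i)$, so the remainders integrate to at most $Ce^LK^2\Delta^2J=Ce^LK^2U\Delta$. What is left in the braces is
$$
v_{l_1}-v_0-v_0\log(v_{l_2}/v_0).
$$
If $l_1=l_2$, this is non-negative because $\log x\leq x-1$. If $l_1<l_2$, then $A^+_{l_1}(a)>L$, and Lemma \ref{lm_prior}(i) gives
$$
\frac{v_{l_1}}{v_0}\geq\frac{e^L}{K(1+U)^{\nu_j+1}}\geq1+2KU\geq1+\log\frac{v_{l_2}}{v_0}.
$$
So it is again non-negative, and \eqref{eq_onejump} follows.

\noindent Step 2: Summation over jump lengths.
\\
Multiply \eqref{eq_onejump} by $(\kappa_{l-1}-\kappa_l)/\Delta$ and sum over $l$. These weights are \emph{non-negative by self-decomposability}, and their sum is at most $k(u_0)$. Hence
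$$
\sum_i\kappa_i\,\E\big[(G-S)(\rho_i^+-\rho_i^*)\big]\geq-Ck(u_0)e^LK^2U\Delta\geq-CQ^{-5}.
$$
Both $\rho_i^+$ and $\rho_i^*$ vanish outside $\Omega$, and
$$
\E\big[\one_\Omega|r_{j,-i\Delta}-\rho_i^*|\big]=\P(y\notin\Omega,\ y+i\Delta X_j\in\Omega)\leq CQ^{-20}.
$$
Replacing $\rho_i^*$ by $\one_\Omega r_{j,-i\Delta}$ thus costs at most $CKQ^{-20}\sum_i\kappa_i\leq CQ^{-3}$. Adding the terms with sign $-$ and the non-negative term $b^\circ\E[\one_\Omega(G-S)^2]$ gives \eqref{eq_monotone}.

\noindent Step 3: Regret of the inner loop.
\\
Let $S^\circ=\Pi_{[-\lambda_j,\lambda_j]}(S)$. Since $|\cM_j[G]|\leq W$, we have $|m-\cM_j[G^{(r)}]|\leq2WQ$. Expand $(G^{(r+1)}-S^\circ)^2$ using \eqref{eq_inner} and sum over $r$. At every $y$,
$$
\frac1{T_0}\sum_{r=1}^{T_0}(G^{(r)}-S^\circ)(\cM_j[G^{(r)}]-m)\leq\frac{K^2+4W^2Q^2}{2\sqrt{T_0}}\leq CQ^{-3}.
$$
Multiply by $\one_\Omega$ and take expectations. By Lemma \ref{lm_weights}, replacing $S^\circ$ by $S$ costs at most $2KWQ\cdot W^{-2}\leq Q^{-3}$. Subtracting the result from the average of \eqref{eq_monotone} over $G=G^{(1)},\dots,G^{(T_0)}$ proves the second claim.
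\end{proof}

In the rest of the appendix, $y$, $\beta$ and $V_j$ refer again to the original model.

\begin{lemma}
\label{lm_smooth}
Under Gaussian noise, $\widetilde\Risk\leq\Risk/(1-\delta/4)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_smooth}]
Let $g^0=\E[\epsilon\mid y]$ and $g^*=\E[\epsilon\mid\widetilde y]$. Then $\Risk=n-\E\|g^0\|_2^2$ and $\widetilde\Risk=n-\E\|g^*\|_2^2$.

\noindent Step 1: An entropy comparison.
\\
We show that
\begin{equation}
\label{eq_fisher}
\widetilde\Risk-\Risk\leq\eta\,\E\|X^\top g^*\|_2^2 .
\end{equation}
The Fisher information matrix of a signal plus non-degenerate Gaussian noise is continuous under weak convergence of the signal. Replacing $k_j$ by $(k_j-k_j(a))_+$, we may therefore assume in this step that $\beta$ has finite moments.

Write $\beta=c\beta'+\beta''$, with $\beta'$ a copy of $\beta$ independent of $\beta''$. Let $\mathsf h$ denote differential entropy and $\mathsf I$ mutual information. For an independent non-degenerate Gaussian vector $z$,
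$$
\mathsf I(\beta'';X\beta+z)=n\log(1/c)-\big\{\mathsf h(X\beta+z/c)-\mathsf h(X\beta+z)\big\}.
$$
By data processing, the left side does not increase when $z=\epsilon$ is replaced by $z=\epsilon+\sqrt\eta X\zeta'$. So the term in braces does not decrease. Divide it by $c^{-2}-1$ and let $c\uparrow1$. De Bruijn's identity gives $\E[g^{*\top}(I_n+\eta XX^\top)g^*]\geq\E\|g^0\|_2^2$, which is \eqref{eq_fisher}.

\noindent Step 2: Comparison with the risk.
\\
Write $V_j=V_j'/2+V_j''$, where $V_j''$ is not almost surely zero. For $\theta\geq1$, this gives $\E e^{-\theta V_j}\leq\E e^{-V_j''}\,\E e^{-\theta V_j/2}$. Hence $\E e^{-\theta V_j}\leq C\theta^{-a}$ for some $a\in(0,1)$, and so $\E[\eta/(V_j+\eta)]\leq C\eta^a$. For every $h\geq0$, it follows that
$$
\E\frac{\eta h}{1+(V_j+\eta)h}\leq C\eta^a\min(1,h)\leq C\eta^a\,\E\frac{(V_j+\eta)h}{1+(V_j+\eta)h}.
$$
By Jensen's inequality, with $\xi_j$ as in Lemma \ref{lm_weights}, $\E S_j^2\leq\E\xi_j^2=\E[H_j/\{1+(V_j+\eta)H_j\}]$. Take $h=H_j$ above, sum over $j$ and use \eqref{eq_oracle}. We obtain $\eta\E\|X^\top g^*\|_2^2\leq C\eta^a\widetilde\Risk\leq\delta\widetilde\Risk/4$. Together with \eqref{eq_fisher}, this proves the lemma.
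\end{proof}

For Theorem \ref{thm_02}, let $f_0$ be the $t_{\nu_0}$ density, and put $y^\sigma=y+\sigma z$ with a fresh $z\sim\mathcal N(0,I_n)$. We use Wiener's Tauberian theorem: if the Fourier transform of an integrable function has no zero, then its translates span a dense subspace of $L^1(\R)$. It applies to $f_0$, which is a Gaussian scale mixture.

\begin{proof}[\bf Proof of Theorem \ref{thm_02}]
All the parameters chosen below are independent of $X$, $n$ and $p$.

\noindent Step 1: Reduction to density ratios.
\\
By approximation in $L^1(f_0)$, we may assume that $\varphi$ is bounded and continuous. By Lemma \ref{lm_noise}, it suffices to approximate $\E[\varphi(\epsilon_i)\mid y^\sigma]$ for a small fixed $\sigma\in(0,1)$. Let $q$ now be the density of $v=y^\sigma/\sigma$, and let $e_i$ be the $i$th basis vector. Then
$$
r_{i,t}:=\frac{q(v+te_i)}{q(v)}=\E\Big[\frac{f_0(\epsilon_i+\sigma t)}{f_0(\epsilon_i)}\,\Big|\,v\Big]=\E\big[e^{-tz_i-t^2/2}\mid v\big],\qquad\text{so}\quad \E r_{i,t}^2\leq e^{t^2}.
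$$
By Wiener's theorem, there is a finite sum $\sum_lc_lf_0(\cdot+\sigma t_l)$ as close as we wish to $\varphi f_0$ in $L^1$. The $L^1$ distance between $\sum_lc_lr_{i,t_l}$ and $\E[\varphi(\epsilon_i)\mid v]$ is no larger. It remains to approximate $r_{i,t}$ in $L^1$, on average over $i$, for a fixed $t$.

\noindent Step 2: Approximation of the ratios.
\\
The vector $v$ follows the Gaussian-noise model with design $[X\ I_n]/\sigma$ and coefficients $(\beta,\epsilon)$, and this model satisfies Assumption \ref{assum_main}. Its Bayes risk is at most $n$. Let $g^*=-\nabla\log q$. By Theorem \ref{thm_01} with accuracy $\delta'$, the residual $\widehat g$ of the fitted model satisfies $\E\|\widehat g(v)-g^*(v)\|_2^2\leq\delta'n$.

We have $\log r_{i,t}=-\int_0^tg_i^*(v+ue_i)\,du$. Estimate it by $\widehat\ell_i=-(t/J')\sum_{l=1}^{J'}\widehat g_i(v+lte_i/J')$. For $|u|\leq|t|$ and any function $F$, the bound on $\E r_{i,-u}^2$ gives $\E|F(v+ue_i)|\leq e^{t^2/2}(\E F(v)^2)^{1/2}$. Apply this to $F=\widehat g_i-g_i^*$ and to $F=\partial_ig_i^*=1-\operatorname{Var}(z_i\mid v)$, which has $L^2$ norm at most $3$. We get
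$$
\frac1n\sum_i\E|\widehat\ell_i-\log r_{i,t}|\leq e^{t^2/2}\big(|t|\sqrt{\delta'}+3t^2/J'\big).
$$
For $A>0$, we also have $\E|\min(e^{\widehat\ell_i},A)-r_{i,t}|\leq A\,\E|\widehat\ell_i-\log r_{i,t}|+e^{t^2}/A$. Choosing $A$, then $J'$ and $\delta'$, proves (a) with $O(n)$ calls to Algorithm \ref{m_algorithm}.

\noindent Step 3: Squared error.
\\
If $\nu_0>2$, apply (a) with accuracy $\delta''$ to $\varphi=\Pi_{[-a,a]}$, and project each $\widehat\varphi_i$ onto $[-a,a]$. Then
$$
\frac1n\E\big\|\widehat\varphi-\E[\epsilon\mid y]\big\|_2^2\leq4a\delta''+2\E(|\epsilon_1|-a)_+^2 ,
$$
which is at most $\delta$ for suitable $a$ and $\delta''$. The least squares fit of $y-\widehat\varphi$ on $X$ proves (b).
\end{proof}

\begin{lemma}
\label{lm_noise}
Under the assumptions of Theorem \ref{thm_02}, let $\varphi$ be bounded and continuous. As $\sigma\to0$, uniformly in $X$, $n$ and $p$,
$$
\frac1n\sum_i\E\big(\E[\varphi(\epsilon_i)\mid y]-\E[\varphi(\epsilon_i)\mid y^\sigma]\big)^2\to0 .
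$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_noise}]
Assume $|\varphi|\leq1$. For an observation $O$, let $s_i(O)=\|\varphi(\epsilon_i)-\E[\varphi(\epsilon_i)\mid O]\|_{L^2}\le1$. The $i$th term in the lemma is $s_i(y^\sigma)^2-s_i(y)^2$. For $c\in(0,1)$, decompose each coordinate independently as
$$
(\beta,\epsilon,z)=c(\beta',\epsilon',z')+(\beta'',\epsilon'',z''),
$$
where $(\beta',\epsilon',z')$ has the law of $(\beta,\epsilon,z)$ and is independent of the last term.

\noindent Step 1: Revealing the remainders changes little.
\\
Given $(\beta'',\epsilon'',z'')$, observing $y^\sigma$ amounts to observing $X\beta'+\epsilon'+\sigma z'$, which is a copy of the same experiment. The $L^2$ error in estimating $\varphi(\epsilon_i')$ from these data is therefore exactly $s_i(y^\sigma)$. Writing $\epsilon''_{<i}=(\epsilon_1'',\dots,\epsilon''_{i-1})$, we deduce
$$
s_i(y^\sigma)\leq s_i(y^\sigma,\epsilon''_{<i})+\omega(c),\qquad \omega(c)=\|\varphi(\epsilon_1)-\varphi(\epsilon_1')\|_{L^2}.
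$$
As $c\uparrow1$, $\epsilon_1''\to0$ in probability, so $\omega(c)\to0$.

\noindent Step 2: Smoothing loses little information on the remainders.
\\
The chain rule and data processing give
$$
\sum_i\mathsf I(\epsilon_i'';y\mid y^\sigma,\epsilon''_{<i})=\mathsf I(\epsilon'';z\mid y^\sigma)\leq\mathsf I(z;y^\sigma\mid\epsilon'')\leq\mathsf I(z;c\epsilon'+\sigma z)\leq Cn\sigma^2/c^2 .
$$
The last bound holds because $(\log f_0)''$ is bounded, so that $\mathrm{KL}(f_0(\cdot-t)\,\|\,f_0)\leq Ct^2$.

\noindent Step 3: From the remainders to the noise.
\\
For bounded $w$, put $\varphi_w(x)=\E[w(\epsilon_1'')\mid\epsilon_1=x]$. These functions are dense in $L^1(f_0)$. Indeed, suppose that a bounded $\psi$ is orthogonal to all of them. The law of $\epsilon_1''$ is a Gaussian scale mixture other than the point mass at zero, so $\E\psi(c\epsilon_1'+t)=0$ for almost every $t$. By Wiener's theorem, $\psi=0$.

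Given $\epsilon_i$, the variable $\epsilon_i''$ is independent of $(y,y^\sigma,\epsilon''_{<i})$. So $w(\epsilon_i'')$ and $\varphi_w(\epsilon_i)$ have the same conditional expectation given any part of these data. Pinsker's inequality and Step 2 now give
$$
\frac1n\sum_i\big\{s_i(y^\sigma,\epsilon''_{<i})^2-s_i(y,y^\sigma,\epsilon''_{<i})^2\big\}\leq4\|\varphi-\varphi_w\|_{L^1(f_0)}+C\|w\|_\infty\sigma/c .
$$
Since $s_i(y,y^\sigma,\epsilon''_{<i})\leq s_i(y)$, the quantity in the lemma is at most $2\omega(c)$ plus the right side. Choose $c$, then $w$, then $\sigma$. The proof is completed.
\end{proof}

\end{document}
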